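# Pooled testing on a limited budget: the optimal number of tests per case found, to second order

Claude

*Autonomous unpublished manuscript*

**Abstract.** With too few tests to classify a whole population, how many infected individuals can we find without declaring anyone infected wrongly? We consider $T$ perfect nonadaptive tests on $n$ individuals, each infected independently with probability $p=\Theta(n^{-(1-\alpha)})$, where $0\le\alpha<1$. Put $\tau=Tp/H(p)$, where $H$ is the binary entropy in bits. For every budget with $\tau\to\infty$ and $\tau\le np$, we show that the largest possible expected number found is
$$\tau-(1+o(1))\sqrt{\tau\ln\tau}-\tau p^{1-\ln 2+o(1)}.$$
The converse holds for all designs and decoders. In particular, for $\tau\le p^{-0.61}$ we obtain the second-order term with its exact constant. Our decoder is not computationally efficient.

## I. Introduction

### A. The problem

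A laboratory screening for an infection can mix several samples and test the mixture, which is positive exactly when one of its contributors is infected. At low prevalence $p$, this 'group testing' saves many tests. (See [2] for a survey.) The laboratory may still have too few tests to find every case. Aldridge [1] therefore asked how a fixed budget of $T$ tests should be spent. If a scheme finds $K$ infected individuals, its *expected number of tests per infected individual found* is
$$\mathrm{ETI}=T/\mathbb EK,$$
and we want this to be small.

For perfect nonadaptive tests and $p=\Theta(n^{-(1-\alpha)})$, Theorem 2 of [1] takes the better of two methods. The first is exact recovery on a subpopulation, which by [3] has ETI asymptotic to $\max\{1,\frac{\alpha}{(1-\alpha)\ln2}\}\log_2(1/p)$. The second is based on SAFFRON [4] and has ETI asymptotic to $2\mathrm e\log_2(1/p)$.

The closest later work is that of McMorrow and Scarlett [5]. For a known number of infected individuals, they find any fixed fraction of them, or almost all of them, with ETI $(1+o(1))\log_2(1/p)$. This is optimal to first order. For smaller budgets, Bshouty and Haddad-Zaknoon [6] give the order of magnitude. (For an unknown number of infected individuals, see [7]. For finite-length converses for full recovery, see [8].)

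These results do not show how the optimal ETI depends on the budget. We determine that dependence to second order, with a scheme and a matching converse, for all budgets from $\omega(\log(1/p))$ up to $nH(p)$.

### B. The model

We use the *theoretical model* of [1].

- Each of $n$ individuals is infected independently with known probability $p=\Theta(n^{-(1-\alpha)})$, where $\alpha\in[0,1)$ is fixed and $n\to\infty$. The infected set is $S$. We write $q=1-p$ and $k=np$.
- The tests are chosen in advance. Individual $i$ is in the set of tests $x_i$, and $\Gamma(A)=\bigcup_{i\in A}x_i$.
- The tests are perfect, so the set of positive tests is $Y=\Gamma(S)$. We write $Y_t$ for the indicator of $t\in Y$.
- The decoder declares a set $\hat S(Y)$, and succeeds if $\hat S\subseteq S$. The set *found* is $F=\hat S$ on success and $F=\emptyset$ on failure, and $K=|F|$. The failure probability should tend to $0$.

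Randomisation cannot increase the maximum of $\mathbb EK$, so we may use it in constructions and ignore it in converses.

Apart from $H(p)$, all information quantities are in nats. We write $h$ for binary entropy and $D$ for relative entropy, with a number standing for the corresponding Bernoulli law. Throughout,
$$L=\ln\frac1p,\qquad \ell=\frac{h(p)}p,\qquad \tau=\frac{T\ln2}{\ell},\qquad \sigma=\sqrt{\frac{\ln\tau}{\tau}},\qquad \beta=1-\ln2 .$$
Note that $L+1-p\le\ell\le L+1$.

## II. Results for the theoretical model

**Theorem 1.** *In the theoretical model, suppose that $\tau\to\infty$ and $\tau\le k$. Then the smallest ETI of a scheme with $T$ tests is*
$$\mathrm{ETI}=\left(1+(1+o(1))\sqrt{\frac{\ln\tau}{\tau}}+p^{1-\ln2+o(1)}\right)\log_2\frac{\mathrm e}{p}.$$
*It is achieved with failure probability tending to $0$, and the lower bound holds whatever the failure probability.*

By the bounds on $\ell$, the formula is equivalent to
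$$\max\mathbb EK=\tau\big(1-(1+o(1))\sigma-p^{\beta+o(1)}\big).\tag{1}$$
Part A below gives the scheme, and Parts B–D give the converse.

A union bound over outcomes gives $\mathbb P(K\ge j)\le2^Tp^j$. Summing over $j>\lceil T\ln2/L\rceil$, we get, for every event $\mathcal A$,
$$\mathbb E[K1_{\mathcal A}]\le(1+o(1))\tau\,\mathbb P(\mathcal A)+o(1).\tag{2}$$
Thus $\mathbb EK\le(1+o(1))\tau$ always. Taking $\mathcal A$ to be success also shows that any scheme attaining (1) has failure probability $o(1)$.

### A. The scheme

As in [1], we sample only part of the population. The design is a block version [11] of the near-constant tests-per-item design [10], and we count competing explanations by their overlap with $S$, as in [12], [13]. Refining a first estimate by counting the tests it explains is an idea from [5]; we use a penalised form of it. The margin $\sqrt{\tau\ln\tau}$ resembles the one used to maximise throughput in finite-length channel coding [14].

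**Proposition 2.** *Under the assumptions of Theorem 1, for every sufficiently small fixed $\eta>0$ there is a scheme with*
$$\mathbb EK\ge\tau-\sqrt{\tau\ln\tau}-O\big(\sqrt\tau+\tau p^{\beta-4\eta}\big).$$

*Proof.* Put $\xi=\sqrt\tau+\tau p^{\beta-4\eta}$ and
$$J=\lfloor\tau-\xi\rfloor,\qquad m=\Big\lfloor\frac{J-\sigma\tau}{p}\Big\rfloor,\qquad b=\Big\lceil\frac J{\ln2}\Big\rceil,\qquad w=\Big\lceil\frac Tb\Big\rceil .$$
Then $m\le n$ and $w=(1+o(1))L$. We use only $m$ individuals, and in this proof $S$ denotes the infected among them. Take $w$ blocks of $b$ pools. Each individual independently joins one uniformly random pool in each block. We leave $wb-T$ pools of the last block untested.

Call a set $A$ an *explanation* if $\Gamma(A)=Y$. The decoder first finds a smallest explanation $A$. With $r=w/1600$, it then declares a set $B$ that maximises
$$\Phi(B)=|\Gamma(B)|-r|B\cap A|-40r|B\setminus A|\quad\text{subject to }\Gamma(B)\subseteq Y .$$

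By Bernstein's inequality, $j=|S|$ lies in $[J-3\sigma\tau,J]$ except with probability at most $2\tau^{-1/2}$. Fix such an $S$.

*Step 1: with probability $1-O(\tau^{-1/2})$, we have $|A\setminus S|\le\eta J$.*

Adding members of $S$ to an explanation leaves it an explanation. So it suffices to bound the expected number of explanations $A'$ with
$$a=|A'\cap S|,\qquad d=|A'\setminus S|\ge\eta J,\qquad j\le a+d\le J.$$

First suppose $d\ge(1-\eta)J$, and condition on the pools joined by $S$. Throw $d$ balls into $b$ cells. The probability that each cell $c$ receives an allowed number of balls is
$$\frac{d!}{b^d}[z^d]\prod_cf_c(z)\le\frac{d!}{(bz)^d}\prod_cf_c(z)\qquad(z>0),$$
where $f_c$ is the exponential generating function of the allowed numbers. For the members of $A'\setminus S$, we have:

- $f_c=1$ for a negative test;
- $f_c=\mathrm e^z-1$ for a positive test missed by $A'\cap S$;
- $f_c=\mathrm e^z$ for the other pools, of which there are at most $aw+wb-T$ in all.

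Take $z=\ln2$ and put $\kappa=b\ln2\in[J,J+1)$. The expected number of explanations with given $a,d$ is at most
$$\binom Ja2^{aw-T}g(d),\qquad\text{where } g(d)=\frac{m^d}{d!}\Big(\frac{d!\,\mathrm e^\kappa}{\kappa^d}\Big)^w.$$
Stirling's bounds give $g(J)\le(\mathrm e/p)^J(\mathrm e^2\sqrt J)^w$. In the present range of $d$,
$$\frac{g(d-1)}{g(d)}=\frac dm\Big(\frac\kappa d\Big)^w\le2p^{1-2\eta}.$$
Summing over $d\le J-a$ and then over $a$ therefore gives at most
$$2^{1-T}g(J)\big(1+2^{w+1}p^{1-2\eta}\big)^J\le\exp\big(-\xi\ell+\tau p+O(L\ln\tau)+\tau p^{\beta-3\eta}\big)\le \mathrm e^{-\xi\ell/2}.$$

Now suppose $\eta J\le d\le(1-\eta)J$, and do not condition on the pools of $S$. Put $z=d/b$ and $z_0=\ln2-z$. Then $a/b=z_0+o(1)$ and $(j-a)/b=z+o(1)$.

In a fully tested block, replace the numbers of members of $A'\cap S$, $A'\setminus S$ and $S\setminus A'$ in each pool by independent Poisson variables with means $sa/b$, $d/b$ and $(j-a)/b$, where $s>0$ is fixed. Conditioning on the three correct totals recovers the true law. These totals have probability $\exp(-a(s-1-\ln s)-O(\ln\tau))$. Hence $A'$ and $S$ give the same outcomes in the block with probability at most $\exp(b\phi_z(s)+o(b))$, where
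$$\phi_z(s)=z_0(s-1-\ln s)+\ln\big(1-2\mathrm e^{-sz_0-z}(1-\mathrm e^{-z})\big).$$

We have $\phi_z(1)=-z$ and $\phi_z'(1)=z_0(\mathrm e^z-1)>0$. Since $z$ stays in a compact subinterval of $(0,\ln2)$, there are $s<1$ and $c>0$, depending only on $\eta$, with $\phi_z(s)\le-z-c$. There are at least $w-1$ fully tested blocks, and at most $2^J\binom md\le \mathrm e^{dL+O(\tau)}$ candidates for each $d$. So this range contributes $\mathrm e^{-\Omega(\tau L)}$.

*Step 2: $B$ misses few infected individuals.*

A test is *private* to $i\in S$ if $i$ is its only infected member. Let $W$ be the set of members of $S$ with fewer than $w/20$ private tests. Each fully tested block independently gives $i$ a private test with probability $(1-1/b)^{j-1}=\frac12+o(1)$. Since $D(\frac1{20}\|\frac12)>0.49$, the Chernoff bound gives $\mathbb E|W|\le\tau p^{0.4}$. Thus $|W|\le\eta J$ except with probability $O(p^{0.4})$. Assume this and the conclusion of Step 1.

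Put
$$Z=B\setminus S,\qquad M=S\setminus(B\cup W),\qquad u=|Y\setminus\Gamma(B)|,\qquad v=|A\setminus B|.$$
The inequality $\Phi(B)\ge\Phi(A)$ says that $u+40r|B\setminus A|\le rv$. Hence $u\le rv$ and $|Z|\le\eta J+v/40$. Also $v\le2\eta J+|M|$.

Every private test of a member of $M$ lies either outside $\Gamma(B)$ or in $\Gamma(Z)$. So $|M|w/20\le u+w|Z|$, which gives
$$|M|\le20\eta J+\tfrac{41}{80}(2\eta J+|M|).$$
Therefore $|M|\le44\eta J$.

*Step 3: except with probability $O(p)$, both $Z$ and $M$ are empty.*

Each member of $Z$ has at least $r$ tests containing no other member of $B$, since otherwise deleting it would increase $\Phi$. These tests are positive, so they lie in $\Gamma(W\cup M)$.

Each member of $M$ has at most $40r=w/40$ tests outside $\Gamma(B)$, since otherwise adding it would increase $\Phi$. So at least $w/40\ge r$ of its private tests lie in $\Gamma(Z)$.

Thus, with $s=\max\{|Z|,|M|\}$, at least $rs$ of the choices made by members of $Z$ land in $\Gamma(W\cup M)$. Condition on the pools of $S$, which determine $W$. For a fixed pair $(Z,M)$ with $|M|\le44\eta J$, these choices land there independently, each with probability at most $45\eta$. The probability that some pair with $s\ge1$ qualifies is at most
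$$\sum_{s\ge1}\big((m+1)^22^w(45\eta)^r\big)^s .$$
Since $\ln m=O(L)$, this is $O(p)$ once $\eta$ is small enough in terms of $\alpha$.

We have shown that $S\setminus W\subseteq B\subseteq S$ on an event $\mathcal G$ of probability $1-O(\tau^{-1/2}+p^{0.4})$, on which $|S|$ is also in the stated range. As $\operatorname{Var}|S|\le mp$,
$$\mathbb EK\ge mp\,\mathbb P(\mathcal G)-\sqrt{mp}-\tau p^{0.4}.$$
Since $\beta<0.4$, this proves the proposition. ∎

Letting $\eta\to0$ slowly gives the achievability half of (1).

### B. Bounds that hold for every scheme

For the converse, take a scheme that maximises $\mathbb EK$. By Proposition 2 and (2), it has $\mathbb EK=(1+o(1))\tau$.

We make two reductions, which together cost $O(1)$ in $\mathbb EK$.

1. Empty every pool with more than $3p^{-1}\ln T$ members, and let the decoder act as if it were positive. This changes the output with probability at most $T^{-2}$, so (2) bounds the loss.
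2. Discard all untested individuals, deleting them from $\hat S$. Declaring $u$ of them along with $a$ others multiplies the success probability by $p^u$. Since $(a+u)p^u\le a+1$, the loss is at most $1$.

So we may assume that the remaining population has size $n'$ with $n'p\le3T\ln T$. Since $T=\Theta(\tau L)$ and $L\to\infty$,
$$1+\sqrt{n'p}=o(\sigma T).\tag{3}$$
Define
$$\Delta=\tau-\mathbb EK,\qquad V=T\ln2-H(Y).$$
The first lemma reduces our task to bounding $V$ from below.

**Lemma 3.** *We have $V\le\ell\Delta+o(\sigma T)$ and $\mathbb E(K-\tau)_+=o(\sigma\tau)$.*

*Proof.* Suppose $\mathcal A_y=\{Y=y,\ \hat S(y)\subseteq S\}$ has positive probability, and let $\rho_i=\mathbb P(i\in S\mid\mathcal A_y)$. If $x_i\not\subseteq y$, then $\rho_i=0$. Otherwise adding $i$ to $S$ preserves $\mathcal A_y$, so $\rho_i\ge p$. As $h(\rho)/\rho$ is decreasing, $\ell\rho_i-h(\rho_i)\ge0$ for every $i$. For $i\in\hat S(y)$ this quantity equals $\ell$.

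With $c=p^{-1}\ln(1/q)\le2$, we have the identity
$$D(\rho\|p)=\ell\rho-h(\rho)-c(\rho-p).$$
The law of $S$ given $\mathcal A_y$ has relative entropy $\ln(1/\mathbb P(\mathcal A_y))$ from the prior. Since the prior is a product measure,
$$\ln\frac1{\mathbb P(\mathcal A_y)}\ge\sum_iD(\rho_i\|p)\ge\ell|\hat S(y)|-2\,\mathbb E\big[\,\big||S|-n'p\big|\;\big|\;\mathcal A_y\big].$$
Multiplying by $\mathbb P(\mathcal A_y)$ and summing gives $\ell\,\mathbb EK\le H(Y)+\ln2+2\sqrt{n'p}$.

Alternatively, first subtract $T\ln2=\ell\tau$ and take positive parts. Using $(\ln z)_+\le z$, the same summation gives $\ell\,\mathbb E(K-\tau)_+\le1+2\sqrt{n'p}$. Now apply (3). ∎

The second lemma says that the infected individuals we miss occupy few tests.

**Lemma 4.** *Suppose individuals are infected independently, with possibly unequal probabilities at most $2p$, and that $\mathbb EK\ge(1-o(1))\tau$. Then $\mathbb E|\Gamma(S\setminus F)|=o(T)$.*

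*Proof.* If $S\setminus F=A$, then either $S=A$ or $S=A\cup\hat S(y)$ for some $y\supseteq\Gamma(A)$. There are at most $2^{T+1-|\Gamma(A)|}$ such sets $S$, and each has probability at most $(3p)^K\,\mathbb P(S=A)$. Summing over $A$ gives
$$\mathbb E\big[(3p)^{-K}2^{|\Gamma(S\setminus F)|}\big]\le2^{T+1}.$$
The result follows from Jensen's inequality, since $\ln(1/(3p))\,\mathbb EK\ge(1-o(1))T\ln2$. ∎

Let $\Pi_t$ be the pool of test $t$, and put $N_t=|S\cap\Pi_t|$ and $\pi_t=\mathbb P(Y_t=1)$. By Lemma 3,
$$\sum_t(\ln2-h(\pi_t))\le V=o(T).$$
So, for a suitable $\zeta\to0$, all but $o(T)$ tests have $|\pi_t-\frac12|\le\zeta$. Call these tests *balanced*. They satisfy $p|\Pi_t|=\ln2+o(1)$ and $\mathbb E\mathrm e^{3N_t}=O(1)$.

Let $w_i$ be the number of balanced tests containing $i$. Then
$$p\sum_iw_i=(1+o(1))\tau L,\qquad \mathbb E\sum_{i\in S\setminus F}w_i=o(\tau L).\tag{4}$$
For the second statement, bound the sum by $\sum_{t\text{ balanced}}N_t1\{t\in\Gamma(S\setminus F)\}$, and apply Cauchy–Schwarz and Lemma 4.

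### C. The cost of an uncertain number of cases

The number of cases in a sample fluctuates. One might hope for a design that loses only a few cases when there are slightly too many, and so needs a smaller margin than ours. We rule this out. A scheme with a smaller loss would still work at a slightly higher prevalence, and its outcomes would then carry more than $T$ bits.

**Proposition 5.** *We have $\Delta\ge(1-o(1))\sigma\tau$.*

*Proof.* Suppose instead that $\Delta\le(1-2\gamma)\sigma\tau$ along a subsequence, for a fixed $\gamma\in(0,\frac12)$. Put $\epsilon=(1-\gamma)\sigma$.

*Step 1: choosing where to raise the prevalence.*

Let $G=\{i:w_i\ge\delta L\}$. By (4), if $\delta\to0$ slowly enough then $\mathbb E|G\cap(S\setminus F)|=o(\tau)$. Hence $p|G|\le(1+o(1))\tau$.

Also by (4), the set $Y'=\Gamma(S\setminus G)$ has
$$\mathbb E|Y'|\le\delta L\,\mathbb EK+o(T)=o(T),$$
so $H(Y')\le Th(\mathbb E|Y'|/T)=o(T)$.

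Independently of $S$, let $S'$ contain each member of $G$ independently with probability $\epsilon p$. Run the same scheme on $S^+=S\cup S'$, obtaining $Y^+$, $F^+$ and $K^+$. Members of $G$ are now infected with probability $p^+=p(1+\epsilon q)$.

*Step 2: the scheme still works.*

By Lemma 3, $\mathbb E(\tau-K)_+=\Delta+\mathbb E(K-\tau)_+\le\sigma\tau$. So for each fixed $c>0$,
$$\mathbb P\big(K<(1-c)\tau\big)\le\sigma/c=\tau^{-1/2+o(1)}.$$

Consider the log-likelihood ratio of the new prior to the old. Under the new prior, it has variance $O(\epsilon^2\tau)=O(\ln\tau)$ and mean
$$|G|\,D(p^+\|p)\le\tfrac12\epsilon^2p|G|\le\tfrac12\big((1-\gamma)^2+o(1)\big)\ln\tau .$$
By Chebyshev's inequality, it is at most $\frac12(1-\gamma)\ln\tau$ with probability $1-o(1)$. Therefore
$$\mathbb P\big(K^+<(1-c)\tau\big)\le o(1)+\tau^{(1-\gamma)/2}\,\tau^{-1/2+o(1)}=o(1).$$
Thus $\mathbb EK^+\ge(1-o(1))\tau$, and Lemma 4 gives $\mathbb E|\Gamma(S^+\setminus F^+)|=o(T)$.

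Given $S^+\cap G$, the set $F^+$ is determined by $Y'$ and the indicator of success. Each value $f$ of $F^+$ has conditional probability at most $p^{|f\setminus G|}$. So
$$L\,\mathbb E|F^+\setminus G|\le H(F^+\mid S^+\cap G)\le H(Y')+\ln2=o(T).$$
It follows that
$$\mathbb E|F^+\cap G|\ge(1-o(1))\tau.\tag{5}$$

*Step 3: the outcomes carry too much information.*

Let $X=(Y^+,F^+)$. This is a function of $S^+$ taking at most $2^{T+1}$ values. Since $Y$ and $S'$ are independent,
$$(T+1)\ln2\ge H(X)\ge I(S';X)+H(Y)-H(Y\mid X,S').\tag{6}$$

Given $S^+$, each member of $S^+\cap G$ belongs to $S'$ with probability $\epsilon'=\epsilon p/p^+$. So, given $X$, the same is true of each member of $F^+\cap G$. The law of $S'$ is a product measure, so (5) gives
$$I(S';X)\ge\mathbb E|F^+\cap G|\;D(\epsilon'\|\epsilon p)\ge(1-o(1))\,\epsilon\tau L,\tag{7}$$
where we used $D(\epsilon'\|\epsilon p)\ge\epsilon'(\ln(1/p^+)-1)$.

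We claim that $H(Y\mid X,S')=o(\epsilon T)$, and bound it test by test. If $t\notin\Gamma(S')$, then $Y_t=Y_t^+$ is known. An unbalanced test therefore contributes at most
$$\epsilon p|\Pi_t|\,h(q^{|\Pi_t|})=O(\epsilon),$$
and there are $o(T)$ such tests.

A balanced test lies in $\Gamma(S')$ with probability at most $\epsilon$. When it does, guess that $Y_t=1$ exactly if $t\in\Gamma(F^+\setminus S')$. A wrong guess requires $t\in\Gamma(S\cap S')$ or $t\in\Gamma(S')\cap\Gamma(S^+\setminus F^+)$. Its probability $e_t$ thus satisfies
$$e_t\le\epsilon p+\epsilon\,\mathbb E\big[|S^+\cap\Pi_t|\,1\{t\in\Gamma(S^+\setminus F^+)\}\big].$$
Cauchy–Schwarz and Step 2 give $\sum_te_t=o(\epsilon T)$. By Fano's inequality, the test contributes at most $\epsilon h(e_t/\epsilon)$. Concavity of $h$ now proves the claim.

Substituting the claim and (7) into (6) gives $V\ge(1-o(1))\epsilon\tau L$. Lemma 3 then gives $\Delta\ge(1-\gamma-o(1))\sigma\tau$, a contradiction. ∎

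### D. The cost of overlapping pools

For very large budgets, the main loss comes from dependence between outcomes. Agarwal, Jaggi and Mazumdar [9] used such dependence to improve the counting bound at constant prevalence. We control it by differentiating an entropy, in the spirit of the area theorems of coding theory [15].

**Proposition 6.** *We have $V\ge Tp^{\beta+o(1)}$.*

*Proof.* Put $\mathcal E=V+Tp$. It suffices to prove the bound for $\mathcal E$, and since $\beta>\frac14$ we may assume $\mathcal E\le Tp^{1/4}$. Write $a\lesssim b$ for $a\le L^{O(1)}b$. Any nonnegative quantity that is $\lesssim\mathcal E$ is then $o(\tau)$.

Keep only the balanced tests, so that $|x_i|=w_i$, and number them consecutively.

*Step 1: perturbing the prevalence.*

Let $C(\theta)=\sum_tH(Y_t)-H(Y)\ge0$, evaluated at prevalence $1-\mathrm e^{-\theta}$. At $\theta_0=\ln(1/q)$ we have $C(\theta_0)\le V$.

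Choose $\theta$ to minimise $C(\theta)+2L\mathcal E(\theta-\theta_0)/\theta_0$ on $[\theta_0,(1+1/L)\theta_0]$. The minimiser is not the right endpoint, so
$$C(\theta)\le\mathcal E,\qquad C'(\theta)\ge-2L\mathcal E/\theta_0.\tag{8}$$
From now on we work at prevalence $\tilde p=1-\mathrm e^{-\theta}=(1+o(1))p$. We still have $\pi_t=\frac12+o(1)$ and $\mathbb E\mathrm e^{3N_t}=O(1)$.

Let $P$ be the law of $Y$. Let $P_i$ be its law given $i\in S$, with expectation $\mathbb E_i$, and note that $P_i\le P/\tilde p$. Define
$$g_t=\mathbb P(Y_t=1\mid Y_{<t}),\qquad \rho_{i,t}=\mathbb P(i\in S\mid Y_{<t}),\qquad \mu_t=\mathbb E[N_t\mid Y_{<t}].$$
Since $C(\theta)=\sum_tI(Y_t;Y_{<t})$, Pinsker's inequality gives $\sum_t\operatorname{Var}g_t\le\mathcal E$.

*Step 2: the counts $N_t$ are also hard to predict.*

Generate $S\cap\Pi_t$ by $Z$ uniform draws with replacement from $\Pi_t$, where $Z$ is Poisson with mean $\lambda=\theta|\Pi_t|=\ln2+o(1)$. Let $Q$ be the law of $Y_{<t}$. Let $Q_j$ and $Q_+$ be its laws given $Z=j$ and given $Z\ge1$.

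Infecting one more uniform member of $\Pi_t$ acts on $Y_{<t}$ by a Markov kernel $\mathsf K$, and $Q_{j+1}=Q_j\mathsf K$. Write $d_H(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$ and $a=d_H(Q_0,Q_1)$. Data processing gives $d_H(Q_j,Q_{j+1})\le a$. By the triangle inequality and convexity of $d_H^2$,
$$d_H(Q_1,Q_+)^2\le a^2\,\mathbb E[(Z-1)^2\mid Z\ge1]=a^2\Big(1-\frac{\lambda(1-\lambda)}{1-\mathrm e^{-\lambda}}\Big)\le(0.8a)^2 .$$
Hence $a\le5d_H(Q_0,Q_+)$. Since $D\ge d_H^2$, we also have
$$I(Y_t;Y_{<t})\ge\pi_t(1-\pi_t)\,d_H(Q_0,Q_+)^2.$$

Bayes' rule gives $\mu_t/\mathbb E\mu_t=(Q\mathsf K)(Y_{<t})/Q(Y_{<t})$, and convexity gives $d_H(Q,Q\mathsf K)\le a$. Therefore
$$\mathbb E\big(\sqrt{\mu_t}-\sqrt{\mathbb E\mu_t}\big)^2=O\big(I(Y_t;Y_{<t})\big).$$
Split according to whether $\mu_t\le L$, and use $\mathbb E\mathrm e^{3\mu_t}=O(1)$. This gives $\operatorname{Var}\mu_t=O(L\,I(Y_t;Y_{<t})+p^2)$, so
$$\sum_t\operatorname{Var}\mu_t\lesssim\mathcal E.\tag{9}$$

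*Step 3: a test says little about individuals outside it.*

We have $\mathrm dP/\mathrm d\theta=\sum_i(P_i-P)$, so
$$\frac{\mathrm d}{\mathrm d\theta}H(Y)=\sum_i\big(D(P_i\|P)+H(P_i)-H(P)\big).$$
Here $H(P_i)$ is the entropy under $P$ of the tests outside $x_i$, so $H(P)-H(P_i)\le\sum_{t\in x_i}H(Y_t)$. For a single test, the same formula reads
$$\frac{\mathrm d}{\mathrm d\theta}H(Y_t)=|\Pi_t|\big(\ln(1/\pi_t)-H(Y_t)\big).$$
Subtracting,
$$C'(\theta)\le\sum_i\Big(\sum_{t\in x_i}\ln\frac1{\pi_t}-D(P_i\|P)\Big).$$

By the chain rule, $D(P_i\|P)=\sum_{t\in x_i}\mathbb E_i\ln(1/g_t)+c_i$, where
$$c_i=\sum_{v\notin x_i}\mathbb E_i\,D\big(P_i(Y_v=1\mid Y_{<v})\,\|\,g_v\big).$$
Using $\ln z\le z-1$, (8) and (9), we obtain
$$\tilde p\sum_ic_i\le-\tilde p\,C'(\theta)+\sum_t\mathbb E\Big[\mu_t\ln\frac{g_t}{\pi_t}\Big]\le3L\mathcal E+\sum_t\frac{\operatorname{Cov}(\mu_t,g_t)}{\pi_t}\lesssim\mathcal E.$$
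Now $\rho_{i,v+1}=\rho_{i,v}\,P_i(Y_v\mid Y_{<v})/P(Y_v\mid Y_{<v})$. So $d_H^2\le D$ gives
$$\sum_i\sum_{v\notin x_i}\mathbb E\big(\sqrt{\rho_{i,v+1}}-\sqrt{\rho_{i,v}}\big)^2\le\tilde p\sum_ic_i\lesssim\mathcal E.\tag{10}$$

*Step 4: many individuals are in about $L$ tests or more, and few are in over $4L$.*

Call $t$ *skewed* if $|g_t-\pi_t|>1/L$. By Chebyshev's inequality and the exponential moment of $N_t$,
$$\tilde p\sum_i\mathbb E_i\#\{t\in x_i\text{ skewed}\}=\sum_t\mathbb E[N_t1\{t\text{ skewed}\}]\le L^3\mathcal E+O(Tp^2)\lesssim\mathcal E.\tag{11}$$

Call $i$ *heavy* if $w_i>4L$. We have
$$\sum_{t\in x_i}\mathbb E_i\ln(1/g_t)\le D(P_i\|P)\le\ln(1/\tilde p).$$
So, under $P_i$, the expected number of tests of $x_i$ that are not skewed is at most $2L$. Hence (11) gives
$$\tilde p\sum_{i\text{ heavy}}w_i\lesssim\mathcal E.\tag{12}$$

Fix $\delta\in(0,1)$, and let $\mathcal M=\{i:(1-\delta)L\le w_i\le4L\}$. Apply (4) at the original prevalence. Individuals with $w_i<(1-\delta)L$ contribute at most $(1-\delta)L\,\mathbb EK+o(\tau L)$ to $p\sum_iw_i$, and heavy individuals contribute $o(\tau)$. Therefore
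$$p|\mathcal M|\ge\delta\tau/5.\tag{13}$$

*Step 5: bounding one sum in two ways.*

Let $\Pi_t'$ be the set of non-heavy members of $\Pi_t$, and put
$$\mu_{t,v}=\sum_{i\in\Pi_t'}\rho_{i,v},\qquad a_{t,v}=\sum_{i\in\Pi_t'\cap\Pi_v}\rho_{i,v}.$$
Let $\mathcal G_{t,v}$ be the event, determined by $Y_{<v}$, that $v$ is not skewed and $\mu_{t,v}\le L$. We study
$$\Sigma=\sum_{v<t}\mathbb E\big[a_{t,v}^21_{\mathcal G_{t,v}}\big].$$

For the upper bound, note that $(\mu_{t,v})_{v\le t}$ is a martingale, with
$$\operatorname{Var}\mu_{t,t}\le2\operatorname{Var}\mu_t+2\tilde p\,|\Pi_t\setminus\Pi_t'|.$$
So (9) and (12) give $\sum_{v<t}\mathbb E(\mu_{t,v+1}-\mu_{t,v})^2\lesssim\mathcal E$.

On $\mathcal G_{t,v}$, test $v$ is negative with conditional probability at least $\frac13$. When it is, $\rho_{i,v+1}=0$ for $i\in\Pi_v$, and $\rho_{i,v+1}\le3\rho_{i,v}$ for all $i$. In that case
$$a_{t,v}=(\mu_{t,v}-\mu_{t,v+1})+\sum_{i\in\Pi_t'\setminus\Pi_v}(\rho_{i,v+1}-\rho_{i,v}).$$
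By Cauchy–Schwarz, and since $(1+\sqrt3)^2<8$,
$$\mathbb E\big[a_{t,v}^21_{\mathcal G_{t,v}}\big]\le6\,\mathbb E(\mu_{t,v+1}-\mu_{t,v})^2+48L\sum_{i\in\Pi_t'\setminus\Pi_v}\mathbb E\big(\sqrt{\rho_{i,v+1}}-\sqrt{\rho_{i,v}}\big)^2 .$$
Each individual lies in at most $4L$ of the sets $\Pi_t'$. So (10) gives $\Sigma\lesssim\mathcal E$.

For the lower bound, let $v_i<t_i$ be the last two tests of $i\in\mathcal M$. Expanding the squares and dropping nonnegative terms,
$$\Sigma\ge\sum_{i\in\mathcal M}\mathbb E\big[\rho_{i,v_i}^21_{\mathcal G_{t_i,v_i}}\big]=\tilde p\sum_{i\in\mathcal M}\mathbb E_i\big[\rho_{i,v_i}1_{\mathcal G_{t_i,v_i}}\big].$$
Under $P_i$ we have
$$\rho_{i,v_i}=\frac{\tilde p}{R_i}\prod_{u\in x_i,\ u<v_i}\frac1{g_u},\qquad\text{where }R_i=\prod_{u\notin x_i,\ u<v_i}\frac{P(Y_u\mid Y_{<u})}{P_i(Y_u\mid Y_{<u})}.$$
Consider the following three conditions.

- $R_i\le2$. Since $\mathbb E_iR_i\le1$, this has $P_i$-probability at least $\frac12$.
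- $\mu_{t_i,v_i}\le L$. This fails with $P_i$-probability $O(\mathrm e^{-3L})/\tilde p=o(1)$.
- No test of $x_i$ is skewed. By (11) and (13), this fails with $P_i$-probability $o(1)$ on average over $i\in\mathcal M$.

When all three hold, $\mathcal G_{t_i,v_i}$ occurs and $\rho_{i,v_i}\ge\frac12\tilde p\,(2-o(1))^{(1-\delta)L-2}$. Together with (13), this gives
$$\mathcal E\gtrsim\Sigma\ge\tau p^{1-(1-\delta)\ln2+o(1)}.$$
As $\delta$ was arbitrary and $L=p^{-o(1)}$, the proposition follows. ∎

*Proof of Theorem 1.* Proposition 2 gives achievability. For the converse, Proposition 5 gives $\Delta/\tau\ge(1-o(1))\sigma$, while Proposition 6 and Lemma 3 give $\Delta/\tau\ge p^{\beta+o(1)}-o(\sigma)$. Averaging these with weights $1-1/L$ and $1/L$ gives
$$\Delta/\tau\ge(1-o(1))\sigma+p^{\beta+o(1)}.$$
The $O(1)$ lost in Part B is $o(\sigma\tau)$. This proves (1). ∎

### E. The rate

The rate of a scheme is defined in [1] as $H(p)/(p\,\mathrm{ETI})$, which equals $\mathbb EK/\tau$. In these terms, Theorem 1 reads as follows.

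**Theorem 7.** *In the theoretical model, if $\tau\to\infty$ and $\tau\le k$, the optimal rate is*
$$R=1-(1+o(1))\sqrt{\frac{\ln\tau}{\tau}}-p^{1-\ln2+o(1)}.$$

Within this range of budgets, there are three consequences.

- Suppose $\tau\le p^{-c}$ for a fixed $c<2\beta\approx0.614$. Then the best scheme finds $\tau-(1+o(1))\sqrt{\tau\ln\tau}$ cases on average. This covers the whole range when $\alpha<2\beta/(1+2\beta)\approx0.380$.
- The optimal ETI is within an additive $o(1)$ of $\log_2(\mathrm e/p)$ if and only if $T/(L^3\ln L)\to\infty$. So a polylogarithmic budget is enough for this, for every $\alpha$.
- Once $\tau\ge p^{-2\beta}$, the optimal ETI is $\log_2(\mathrm e/p)+p^{1-\ln2+o(1)}$, and further tests do not improve the exponent.

We have not determined the optimum for bounded $\tau$, nor shown that an efficient decoder attains the same second-order terms.

## References

[1] M. Aldridge, "Pooled testing to isolate infected individuals," arXiv:2107.09633, 2021.

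[2] M. Aldridge, O. Johnson and J. Scarlett, "Group testing: an information theory perspective," arXiv:1902.06002, 2019.

[3] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, "Optimal group testing," arXiv:1911.02287, 2019.

[4] K. Lee, K. Chandrasekher, R. Pedarsani and K. Ramchandran, "SAFFRON: a fast, efficient, and robust framework for group testing based on sparse-graph codes," *IEEE Trans. Signal Process.*, 2019.

[5] D. McMorrow and J. Scarlett, "Optimal non-adaptive group testing with one-sided error guarantees," arXiv:2506.10374, 2025.

[6] N. H. Bshouty and C. A. Haddad-Zaknoon, "On detecting some defective items in group testing," arXiv:2307.04822, 2023.

[7] N. H. Bshouty, "A tight scale-locality bound for partial detection in non-adaptive group testing," arXiv:2608.11858, 2026.

[8] O. Johnson, "Strong converses for group testing in the finite blocklength regime," arXiv:1509.06188, 2015.

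[9] A. Agarwal, S. Jaggi and A. Mazumdar, "Novel impossibility results for group-testing," arXiv:1801.02701, 2018.

[10] O. Johnson, M. Aldridge and J. Scarlett, "Performance of group testing algorithms with near-constant tests-per-item," arXiv:1612.07122, 2016.

[11] A. Lancho, A. Fengler and Y. Polyanskiy, "Finite-blocklength results for the A-channel: applications to unsourced random access and group testing," arXiv:2210.01951, 2022.

[12] J. Scarlett and V. Cevher, "Phase transitions in group testing," *Proc. ACM-SIAM SODA*, 2016.

[13] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, "Information-theoretic and algorithmic thresholds for group testing," *IEEE Trans. Inf. Theory*, 2020.

[14] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[15] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, 2009.
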